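# Which Kernels Make $L_2$-Regularized ERM Smoothly Calibrated? A Strict Hierarchy in the Number of Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Arguments that derive calibration from regularized empirical risk minimization assume that the model class is closed under Lipschitz post-processing. We study this assumption for arbitrary strictly positive definite kernels and any number of classes. A quantitative form of closure is necessary and sufficient for the penalty of kernel ridge regression to bound its training smooth calibration error. Our main theorem shows that each additional class is a strictly stronger requirement: for every $K\ge2$, some continuous universal kernel on $[0,1]$ has this guarantee for $K$ classes and not for $K+1$. The kernels with a guarantee uniform in $K$ are exactly the Green functions of electrical networks, up to an equivalent norm. On $N$ points, binary closure alone forces the penalty to be within a factor $O(\log^3N)$ of a graph Laplacian, and a factor $\Omega(\log N)$ is unavoidable. In analytic terms, the Beurling–Deny criterion for Dirichlet forms is unstable on infinite sets and stable up to a polylogarithmic factor on finite ones.

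## 1 Introduction

A probabilistic classifier is calibrated if, among the inputs that receive a given prediction, the labels are distributed as predicted. It is desirable to obtain this property from ordinary training. Błasiok et al. [3] identified a mechanism. If a model can absorb a Lipschitz transformation of its own output at small cost, then a loss minimizer has small smooth calibration error (CE) [2, 13].

Fujisawa and Futami [9] brought this idea to $L_2$-regularized empirical risk minimization (ERM) in a reproducing kernel Hilbert space (RKHS). They found that the Laplace kernel on the line is closed under post-processing, while Gaussian kernels and higher-dimensional Laplace kernels are not. Their work leaves two questions. Which kernels satisfy the closure assumption? And does the theory extend from two classes to many?

Potential theory suggests an answer to both. If post-processing never increases the norm, then the norm is the energy of an electrical network, by the criterion of Beurling and Deny [1]. Lipschitz maps of any number of variables then act as well. Calibration, however, only needs post-processing to increase the norm by a bounded factor. One might expect the same conclusions to hold up to constants. We show that they do not, even for the factor $1+\varepsilon$, and we identify what remains true.

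We first show that closure under maps of $K-1$ variables is equivalent to a calibration bound for $K$ classes (Theorem 1). We then prove that these conditions form a strict hierarchy (Theorem 2). In particular, a binary guarantee implies no guarantee of the same kind for three classes. At the top of the hierarchy the classical picture returns, since a constant independent of $K$ characterizes networks (Theorem 3).

On finite sets the hierarchy collapses up to logarithms. Every kernel with a binary guarantee is close to a graph Laplacian regularizer (Theorem 4), and a logarithmic loss is necessary (Theorem 5). Consequently, no bounded kernel on a high-dimensional cube combines closure with an inexpensive representation of linear functions (Corollary 2).

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm. The symbols $c,C$ denote positive absolute constants unless stated otherwise. Complete proofs are in Appendix A.

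### 2.1 Multiclass Kernel Ridge Regression

Let $k$ be a strictly positive definite kernel on a set $\mathcal X$ with at least two points, and let $\mathcal H$ be its RKHS. We use the class $\mathcal F=\mathcal H+\mathbb R$ with an unpenalized intercept, so the penalty is given by the Hilbertian seminorm
$$\|f\|=\min\{\|f-b\|_{\mathcal H}: b\in\mathbb R,\ f-b\in\mathcal H\}.$$
For vector-valued functions, $\|F\|^2=\sum_j\|F_j\|^2$. The associated bilinear form is $\langle\cdot,\cdot\rangle$.

Labels are one-hot vectors in $\mathbb R^K$. Given a sample $S=\{(X_i,Y_i)\}_{i=1}^n$, kernel ridge regression (KRR) returns
$$\hat f_\lambda=\operatorname*{argmin}_{f\in\mathcal F^K}\ \frac1n\sum_{i=1}^n|Y_i-f(X_i)|^2+\lambda\|f\|^2. \tag{1}$$

### 2.2 Calibration Metric and Closure Constants

**Definition 1 (smooth CE).** For a distribution $\mathcal D$, let
$$\mathrm{smCE}(f,\mathcal D)=\sup_\Psi\ \mathbb E\big[\Psi(f(X))\cdot(Y-f(X))\big],$$
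where $\Psi:\mathbb R^K\to\mathbb R^K$ ranges over 1-Lipschitz maps with $|\Psi|\le1$. The training version $\mathrm{smCE}(f,S)$ uses the empirical distribution.

For $K=2$, this is the usual binary smooth CE up to a factor between $\sqrt2$ and $2$.

**Definition 2 (closure constants).** Let $\kappa_m\in[1,\infty]$ be the least constant such that
$$\Psi\circ F\in\mathcal F^m\quad\text{and}\quad\|\Psi\circ F\|\le\kappa_m\|F\|$$
for all $F\in\mathcal F^m$ and all 1-Lipschitz $\Psi:\mathbb R^m\to\mathbb R^m$. These constants are nondecreasing in $m$. Put $\kappa_\infty=\sup_m\kappa_m$.

The condition $\kappa_1<\infty$ is the composition assumption of [9], with the norm taken into account.

### 2.3 Finite Restrictions and Networks

A *form* on a finite set $V$ is a positive semidefinite quadratic form $Q$ on $\mathbb R^V$ whose null space consists of the constants. Forms extend to Hilbert-valued functions by summing over orthonormal coordinates.

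We write $G\preceq F$ if $|G(x)-G(y)|\le|F(x)-F(y)|$ for all $x,y$. By Kirszbraun's extension theorem, this holds exactly when $G=\Psi\circ F$ for a 1-Lipschitz $\Psi$. Thus $\kappa_m(Q)^2$ is the supremum of $Q(G)/Q(F)$ over nonconstant $F$ and $G\preceq F$, both with values in $\mathbb R^m$.

Each finite $V\subset\mathcal X$ carries the form $Q_V(g)=\min\{\|f\|^2:f|_V=g\}$. A function $f$ belongs to $\mathcal F$ if and only if $\sup_VQ_V(f|_V)<\infty$, and this supremum equals $\|f\|^2$. It follows that
$$\kappa_m=\sup_V\kappa_m(Q_V). \tag{2}$$

A *graph Laplacian* is a quadratic form $\sum_{\{x,y\}}w_{xy}(f(x)-f(y))^2$ with $w_{xy}\ge0$. We call $k$ a *network kernel* if every $Q_V$ is a graph Laplacian. Its penalty is then a resistance form in the sense of Kigami [15]. The Laplace kernel on $\mathbb R$ is an example. The Beurling–Deny criterion states that
$$\kappa_1=1\iff k\text{ is a network kernel}\iff\kappa_\infty=1. \tag{3}$$
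Indeed, if $\kappa_1=1$, then $Q_V(|1_x-1_y|)\le Q_V(1_x-1_y)$, which makes the off-diagonal entries of $Q_V$ nonpositive. The other implications are immediate.

## 3 Regularized Empirical Risk Minimization and Closure

Table 1 summarizes the results of this section.

**Table 1.** Consequences of closure under post-processing.

| Assumption | Input space | Conclusion | Result |
|---|---|---|---|
| $\kappa_{K-1}<\infty$ | arbitrary | equivalent to a $K$-class calibration bound | Theorem 1 |
| $\kappa_m\le1+\varepsilon$ | $[0,1]$ | $\kappa_{m+1}$ can be infinite | Theorem 2 |
| $\kappa_\infty<\infty$ | arbitrary | equivalent to a network | Theorem 3 |
| $\kappa_1=O(1)$ | $N$ points | within $O(\log^3N)$ of a Laplacian | Theorem 4 |
| $\kappa_m\le1+\varepsilon$ | $N$ points | can be $\Omega(\log N)$ from every Laplacian | Theorem 5 |

### 3.1 Closure Is Equivalent to a Smooth CE Bound

**Analysis on the training data.** Let $c_K\in[1,\infty]$ be the least constant such that
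$$\mathrm{smCE}(\hat f_\lambda,S)\le c_K\,\lambda\|\hat f_\lambda\|^2 \tag{4}$$
for every $K$-class sample $S$ and every $\lambda>0$.

**Theorem 1.** *For every kernel and every $K\ge2$, we have $c_K\le\kappa_{K-1}\le9c_K$.*

The penalty is the natural right-hand side in (4), and it cannot be replaced by a vanishing function of $\lambda$ alone. For the Laplace kernel and $\lambda<1/2$, take two equally likely points with opposite labels, at a distance $t$ such that $2(1-e^{-t})=4\lambda$. Population KRR predicts $1/4$ and $3/4$, so its binary smooth CE is $1/16$. In particular, a bound of order $\sqrt\lambda+(n\lambda)^{-1/2}$, as stated in [9, Corollary 3], cannot hold for all distributions. Our proofs do not use the bounds of [9].

**Analysis on the population.** The penalty is small at most scales of $\lambda$, which gives a distribution-free guarantee.

**Corollary 1.** *Suppose that $k$ is measurable, $k(x,x)\le1$, and $\mathcal H$ is separable. Let $n\ge64$, and let $\hat\lambda$ minimize $\lambda\|\hat f_\lambda\|^2$ over the powers of two in $[n^{-1/3},n^{-1/6}]$. For every $\mathcal D$, with probability at least $1-\delta$ over an i.i.d. sample,*
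$$\mathrm{smCE}(\hat f_{\hat\lambda},\mathcal D)\le C\kappa_{K-1}\left(\frac1{\log n}+\frac{\sqrt{\log(2/\delta)}}{n^{1/6}}\right).$$

The number of classes enters only through $\kappa_{K-1}$. The rest of the paper studies that dependence.

### 3.2 Each Additional Class Is a New Requirement

**Theorem 2.** *For every $m\ge1$ and $\varepsilon>0$, there is a continuous universal kernel on $[0,1]$ with*
$$\kappa_m\le1+\varepsilon\qquad\text{and}\qquad\kappa_{m+1}=\infty.$$
*There is also such a kernel for which every $\kappa_m$ is finite and $\kappa_\infty=\infty$.*

By Theorem 1, the first kernel satisfies (4) for $m+1$ classes with constant $1+\varepsilon$, and fails it for $m+2$ classes with every constant. By (3), the theorem is false for $\varepsilon=0$.

*Proof outline.* The points of our finite examples are cubes in $\mathbb R^{m+1}$. A function of cubes is inexpensive if it is close to the cube averages of some $p$ with small Dirichlet energy. The cost of post-processing is then the commutator between $\Psi$ and averaging.

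If $p$ has $m$ components, each of its affine approximations is constant along a line. We may therefore spread the commutator along that line, which makes it summable over all locations and scales (Lemma 2). With $m+1$ components there need not be such a line. A Lipschitz function built from disjoint spikes then pays for each spike at arbitrarily many scales. ∎

### 3.3 Kernels That Work Uniformly in the Number of Classes

**Theorem 3.** *For $\kappa<\infty$, the following are equivalent.*

1. *$\kappa_\infty\le\kappa$.*
2. *There is a network kernel with the same space $\mathcal F$ whose seminorm satisfies $\|f\|\le\|f\|'\le\kappa\|f\|$.*

*In particular, $\sup_Kc_K<\infty$ if and only if $k$ is equivalent to a network kernel.*

On a finite set, $\kappa_\infty^2$ is therefore exactly the multiplicative distance from the penalty to the graph Laplacians.

### 3.4 Finite Input Spaces

**Upper bound.** On finitely many points, closure in one variable forces an approximate network structure. No condition number enters the bound.

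**Theorem 4.** *Every form $Q$ on $N\ge2$ points satisfies*
$$\kappa_m^2\le C\kappa_1^{10}\min\{m,\log N\}\log^2N.$$
*Hence there is a graph Laplacian $L$ with $Q\le L\le C\kappa_1^{10}(\log N)^3\,Q$.*

*Proof outline.* One-variable closure and a Grothendieck inequality control the Gaussian smoothing of any bounded vector-valued map, in every dimension. We telescope a Lipschitz map along the heat semigroup. A second use of closure makes widely separated scales nearly orthogonal, so only $O(\log N)$ scales interact. ∎

**Lower bound.** The loss must grow with $N$, even under a much stronger assumption.

**Theorem 5.** *For every $m\ge1$ there is $a_m>0$ with the following property. For every $\varepsilon\in(0,1]$ and all sufficiently large $N$, some form on $N$ points has*
$$\kappa_m\le1+\varepsilon\qquad\text{and}\qquad\kappa_\infty^2\ge a_m\varepsilon^2\log N.$$

**Consequence for kernel design.** The negative findings of [9] concern particular kernels. In high dimension, changing the kernel does not remove the obstruction.

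**Corollary 2.** *For every kernel on $\{-1,1\}^d$ with $k(x,x)\le1$, some coordinate function satisfies $\|x_i\|^2\ge c\,2^d/(\kappa_1^{10}d^4)$.*

## 4 Related Work

**Calibration from loss minimization.** The closest works are [3] and [9], which use closure as a sufficient condition in binary problems. The choice of a good scale in Corollary 1 follows the pigeonhole argument of [4]. Futami and Nitanda [10] obtain smooth CE bounds under margin assumptions. Gopalan, Hu and Rothblum [11] study multiclass smooth calibration, with a different normalization, as an auditing problem. We are not aware of an earlier separation between the regularizers that work for $K$ and for $K+1$ classes.

**Dirichlet forms and composition operators.** The case of constant one is classical [1, 5, 15]. It underlies graph-based learning [21] and has been used in the theory of kernel regression [19]. Fitzsimmons [8] determines which functions act on a given Dirichlet space. We ask the reverse question, and to our knowledge Theorems 2, 4 and 5 are new. Theorem 2 recalls Vitushkin's theorem [20], which says that smooth functions of several variables need not be finite superpositions of equally smooth functions of fewer variables. In our setting linear combinations of arbitrarily many terms are available, so counting superpositions does not suffice.

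**Sources of the techniques.** Lemma 1 is the $L^2$ case of Dorronsoro's theorem [6]; see [17] for an account. The spikes in Theorem 2 are in the spirit of the known failure of its sup-norm analogue in higher dimensions [7]. The duality in Theorem 3 is modeled on the characterization of Euclidean distortion in [16]. Theorem 4 uses random projection [12] and the little Grothendieck theorem [18]. The use of a sparse code in Theorem 5 was suggested by the non-embeddability examples of [14].

## 5 Conclusion and Limitation

Closure under post-processing has a different level for each number of classes, and its uniform version describes electrical networks. On finite sets all levels agree up to a polylogarithmic factor.

We have not determined the exponent of that factor, which lies between 1 and 3. The separating kernels are constructed for the purpose. The separations concern the constant in (4), so the calibration errors that witness them can be small in absolute terms. Finally, the statistical statements are for the squared loss.

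## A Proofs

### A.1 Proof of Theorem 1

Let $\mathbb R^K_0\cong\mathbb R^{K-1}$ be the subspace of vectors with zero sum, and let $u=(1/K,\dots,1/K)$. Orthogonal projection of the predictions onto $u+\mathbb R_0^K$ increases neither term of (1). Hence $\hat f_\lambda$ takes values in this hyperplane, and test maps may be projected onto $\mathbb R^K_0$. The first-order condition for (1) is
$$\frac1n\sum_i g(X_i)\cdot(Y_i-\hat f_\lambda(X_i))=\lambda\langle\hat f_\lambda,g\rangle\qquad(g\in\mathcal F^K). \tag{5}$$
Taking $g=\Psi\circ\hat f_\lambda$ and applying Cauchy–Schwarz gives $c_K\le\kappa_{K-1}$.

Conversely, suppose $c_K<\infty$. Fix a finite set $V$ of size $N$, put $Q=Q_V$, and use the norm given by $Q$. Let $G\preceq F$ take values in $\mathbb R_0^K$. For small $s>0$, put
$$f=u+sF,\qquad\eta=f+\lambda N\,Qf,$$
where $Q$ acts as a matrix on each coordinate. Every $\eta(x)$ lies in the interior of the probability simplex.

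For uniform $X\in V$ and $\mathbb E[Y\mid X]=\eta(X)$, the KRR solution on $V$ is $f$. Inequality (4) extends to this distribution by rational approximation of $\eta$ and continuity. For small $s$, there is an admissible test map with $\Psi\circ f=sG$. Using it in (4) gives
$$\langle F,G\rangle\le c_K\|F\|^2\qquad\text{whenever }G\preceq F. \tag{6}$$

Suppose that $\|G\|\ge2\|F\|>0$, and let $t=\|F\|/\|G\|\le1/2$. Then $G/2\preceq F+tG$. Apply (6) to this pair and to $-G\preceq F$:
$$t\|G\|^2=\langle F+tG,G\rangle-\langle F,G\rangle\le2c_K\|F+tG\|^2+c_K\|F\|^2\le9c_K\|F\|^2.$$
Thus $\|G\|\le9c_K\|F\|$. The same bound is trivial in the remaining cases. Equation (2) completes the proof. ∎

### A.2 Proof of Corollary 1

Write $\kappa=\kappa_{K-1}$ and $\phi(x)=(k(x,\cdot),1)$. By Hoeffding's inequality in Hilbert space, with probability at least $1-\delta$ the empirical means of $Y\otimes\phi(X)$ and $\phi(X)\otimes\phi(X)$ are both within $C\sqrt{\log(2/\delta)/n}$ of their expectations in Hilbert–Schmidt norm.

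Let $\lambda\le1$. Comparison with the mean label gives $\|\hat f_\lambda\|\le\lambda^{-1/2}$. By (5), the sample mean of $\hat f_\lambda$ lies in the simplex, so its intercept has norm at most $1+\lambda^{-1/2}$. Hence $\hat f_\lambda=W\phi$ with $\|W\|_{\rm HS}\le3\lambda^{-1/2}$. Likewise, every projected test map gives $\Psi\circ\hat f_\lambda=W'\phi$ with $\|W'\|_{\rm HS}\le3\kappa\lambda^{-1/2}$.

Expanding $W'\phi\cdot(Y-W\phi)$ and using Theorem 1, we obtain, simultaneously for all $\lambda\le1$,
$$\mathrm{smCE}(\hat f_\lambda,\mathcal D)\le\kappa\lambda\|\hat f_\lambda\|^2+\frac{C\kappa}\lambda\sqrt{\frac{\log(2/\delta)}n}.$$

The optimal value $J(\lambda)$ of (1) lies in $[0,1]$ and satisfies $J(\lambda)-J(\lambda/2)\ge\frac\lambda2\|\hat f_\lambda\|^2$. The penalties at all powers of two therefore sum to at most 2. The smallest penalty in the prescribed range is at most $C/\log n$. ∎

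### A.3 Proof of Theorem 2

Put $d=m+1$. In this subsection, constants may depend on $d$. A dyadic number is an integer power of two.

Let $\mathcal W$ be the space of Lipschitz functions on $\mathbb R^d$ that are constant outside a bounded set, and let $\mathcal E(p)=\int|\nabla p|^2$. For vector-valued $p$ and 1-Lipschitz $\Psi$, we have $\mathcal E(\Psi\circ p)\le\mathcal E(p)$.

Write $q(y,\ell)=y+[-\ell,\ell]^d$, and let $\bar p(y,\ell)$ be the mean of $p$ on this cube. Define
$$\mathcal G=\{(z,\ell):\ell\text{ dyadic},\ z\in\ell\mathbb Z^d\},\qquad e_p(z,\ell)^2=\min_{A\text{ affine}}\ \operatorname*{avg}_{q(z,4\ell)}|p-A|^2.$$

**Lemma 1 (Dorronsoro).** *We have $\sum_{(z,\ell)\in\mathcal G}\ell^{d-2}e_p(z,\ell)^2\le C\mathcal E(p)$.*

*Proof.* Subtract a constant so that $p$ has compact support. Let $p_\ell$ be the part of $p$ with frequencies $|\xi|\le1/\ell$. The second-order Poincaré inequality and bounded overlap give
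$$\sum_z\ell^{d-2}e_p(z,\ell)^2\le C\big(\ell^{-2}\|p-p_\ell\|_2^2+\ell^2\|\nabla^2p_\ell\|_2^2\big).$$
Sum over dyadic $\ell$ and apply Plancherel's theorem. ∎

The next lemma is the only place where we use $m<d$.

**Lemma 2.** *Let $p\in\mathcal W^m$, let $\Psi:\mathbb R^m\to\mathbb R^m$ be 1-Lipschitz, and put*
$$u=\Psi\circ p,\qquad\Gamma(y,\ell)=\Psi(\bar p(y,\ell))-\bar u(y,\ell).$$
*For any dyadic numbers $r=r(z,\ell)\le\ell$,*
$$\sum_{(z,\ell)\in\mathcal G}r^{d-2}\operatorname*{avg}_{y\in q(z,r)}|\Gamma(y,\ell)|^2\le C\mathcal E(p).$$

*Proof.* Put $v=(p,u)$ and $e=e_v$. Fix $(z,\ell)$, and let $\mathbf A=(A,A')$ be the best affine approximation of $v$ on $q(z,4\ell)$. An affine function equals its mean at the center of a cube. Hence, for $y\in q(z,r)$,
$$|\Gamma(y,\ell)|\le|\Psi(A(y))-A'(y)|+Ce(z,\ell).$$

Since $A$ maps $\mathbb R^{m+1}$ to $\mathbb R^m$, it is constant along some unit vector $w$. Let $y$ be uniform on $q(z,r)$, let $t$ be independent and uniform on $[-\ell,\ell]$, and put $x=y+tw\in q(z,2\ell)$. Then
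$$\Psi(A(y))-A'(y)=\mathbb E_t\big[\Psi(A(x))-A'(x)\big].$$
The expression in brackets has norm at most $|A(x)-p(x)|+|u(x)-A'(x)|$. Therefore
$$\operatorname*{avg}_{y\in q(z,r)}|\Gamma(y,\ell)|^2\le Ce(z,\ell)^2+C\,\mathbb E|v(x)-\mathbf A(x)|^2. \tag{7}$$

Integration in $t$ gives two properties of $x$. It lies in any given cube $q(z',s)$ with probability at most $Cs/\ell$, and its density is at most $Cr^{-d}\,r/\ell$. Now telescope over dyadic $s$:
$$v(x)-\mathbf A(x)=\big[v(x)-\bar v(x,r)\big]+\sum_{r\le s<\ell}\big[\bar v(x,s)-\bar v(x,2s)\big]+\big[\bar v(x,\ell)-\mathbf A(x)\big].$$
Subtracting local affine approximations gives
$$|\bar v(x,s)-\bar v(x,2s)|\le Ce(z',s)\quad\text{for }x\in q(z',s),$$
$$\int_{q(z',r)}|v-\bar v(\cdot,r)|^2\le Cr^de(z',r)^2.$$
The last bracket in the telescoping sum is at most $Ce(z,\ell)$. Assign the first bracket to scale $r$ and the last to scale $\ell$. Every bracket at scale $s$ then has second moment at most $C(s/\ell)E_s$, where
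$$E_s=\sum_{z'\in s\mathbb Z^d\cap q(z,3\ell)}e(z',s)^2.$$

By Minkowski's inequality and Cauchy–Schwarz, the right side of (7) is at most $C\sum_{r\le s\le\ell}(s/\ell)^{1/2}E_s$. Multiply by $r^{d-2}$, which is at most $s^{d-2}$ in each term, and sum over $(z,\ell)$. A fixed pair $(z',s)$ occurs for at most $C$ centers $z$ at each scale $\ell\ge s$, with the summable factor $(s/\ell)^{1/2}$. The total is at most $C\sum_{\mathcal G}s^{d-2}e(z',s)^2$. Lemma 1 and $\mathcal E(v)\le2\mathcal E(p)$ finish the proof. ∎

**A family of disjoint cubes.** Fix an integer $R\ge2$. There are finitely many disjoint closed cubes $q(z_a,r_a)\subset(0,1)^d$, with total volume at least $1/2$, such that $r_a$ is dyadic, $2^Rr_a\le1$, and $z_a\in2^Rr_a\mathbb Z^d$.

To construct them, suppose that the uncovered open set $U\subset(0,1)^d$ has volume greater than $1/2$. For small dyadic $\ell$, at least $\ell^{-d}/4$ points $z\in\ell\mathbb Z^d$ satisfy $q(z,\ell)\subset U$. Add the cubes $q(z,2^{-R}\ell)$ at these points. Each step adds volume at least $2^{-Rd}$, so the process ends.

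**The finite form.** Let $\delta$ be a small dyadic number, chosen below, and put
$$Y_a=\delta\mathbb Z^d\cap\big(z_a+[-r_a,r_a)^d\big).$$
The set $V$ consists of two kinds of weighted cubes.

- *Cells* are the cubes $q(y,\delta)$ with $y\in\delta\mathbb Z^d\cap[-1,2]^d$. Each has weight $w_q=\delta^{d-2}$.
- *Probes* are the cubes $q(y,2^ir_a)$ with $y\in Y_a$ and $1\le i\le R$. Each has weight $w_q=r_a^{d-2}/|Y_a|$.

For $\tau>0$, define
$$Q(f)=\inf_{p\in\mathcal W}\Big\{\mathcal E(p)+\tau^2\sum_{q\in V}w_q\,(f(q)-\bar p(q))^2\Big\}. \tag{8}$$
This is a quadratic form. By the Poincaré inequality, it vanishes only on constants.

**Closure in $m$ variables.** We claim that, for small enough $\delta$ and all $p,\Psi$ as in Lemma 2,
$$\sum_{q\in V}w_q|\Gamma(q)|^2\le C_0^2\,\mathcal E(p), \tag{9}$$
where $C_0$ depends only on $d$.

For cells, use $|\Gamma(q)|^2\le\operatorname{avg}_q|p-\bar p(q)|^2$, the Poincaré inequality, and bounded overlap.

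For probes, the pairs $(z_a,2^ir_a)$ are distinct elements of $\mathcal G$. Lemma 2 with $r=r_a$ gives the bound with continuous averages over $y\in q(z_a,r_a)$. The function $\Gamma(\cdot,\ell)$ is Lipschitz with constant $C\ell^{-d/2}\mathcal E(p)^{1/2}$, and there are finitely many pairs $(a,i)$. Replacing the continuous averages by averages over $Y_a$ therefore changes the square root of the sum by at most $\mathcal E(p)^{1/2}$, once $\delta$ is small. This choice of $\delta$ does not depend on $p$ or $\Psi$, which proves (9).

Now let $F:V\to\mathbb R^m$ and $p\in\mathcal W^m$. Use $u=\Psi\circ p$ as a competitor for $\Psi\circ F$ in (8). Since $|\Psi(F(q))-\bar u(q)|\le|F(q)-\bar p(q)|+|\Gamma(q)|$, we obtain
$$Q(\Psi\circ F)^{1/2}\le\Big(\mathcal E(p)+\tau^2\sum_qw_q|F(q)-\bar p(q)|^2\Big)^{1/2}+\tau C_0\,\mathcal E(p)^{1/2}.$$
Taking the infimum gives $\kappa_m(Q)\le1+\tau C_0$. We set $\tau=\varepsilon/C_0$.

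**Failure in $m+1$ variables.** Let $F(q)\in\mathbb R^d$ be the center of $q$. A fixed cutoff of the identity map, used as $p$ in (8), shows that $Q(F)\le C$.

A probe $q=q(y,\ell)$ is tiled by $(\ell/\delta)^d$ cells. Let $f^\flat(q)$ be the mean of $f$ over these cells. For any $p$, the residual $\rho=f-\bar p$ satisfies $f-f^\flat=\rho-\rho^\flat$ on probes. Moreover,
$$\sum_{\text{probes}}w_q\,\rho^\flat(q)^2\le\delta^d\Big(\sum_{a,i}r_a^{d-2}(2^ir_a)^{-d}\Big)\sum_{\text{cells}}\rho^2\le\delta^{d-2}\sum_{\text{cells}}\rho^2$$
for small $\delta$. Consequently,
$$Q(f)\ge\frac{\tau^2}2\sum_{\text{probes}}w_q\,(f(q)-f^\flat(q))^2. \tag{10}$$

Consider the spike $\Psi_a(y)=(r_a-|y-z_a|_\infty)_+$, and let $f=\Psi_a\circ F$. On each probe belonging to $a$, a fraction at most $2^{-d}$ of the tiling cells has $f\ne0$. Hence $f^\flat\le r_a/4$ there. For each $i$, a fraction at least $2^{-d}$ of these probes has $f\ge r_a/2$. By (10),
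$$Q(\Psi_a\circ F)\ge c\tau^2Rr_a^d.$$

The spikes have disjoint supports, so $\Psi=\sum_a\sigma_a\Psi_a$ is 1-Lipschitz for every choice of signs. For independent uniform signs,
$$\mathbb E\,Q(\Psi\circ F)=\sum_aQ(\Psi_a\circ F)\ge c\tau^2R.$$
Thus $\kappa_{m+1}(Q)^2\ge c\tau^2R$, and $R$ is arbitrary.

**Passing to a kernel on $[0,1]$.** Choose forms $(V_j,Q_j)$ with $\kappa_m(Q_j)\le1+\varepsilon$, together with $F_j:V_j\to\mathbb R^{m+1}$ and 1-Lipschitz maps $\Psi_j$ such that
$$Q_j(\Psi_j\circ F_j)\ge j^2Q_j(F_j)>0.$$
Identify $V_j$ with a subset of $I_j=(2^{-j},2^{-j+1})$. Extend $F_j$ to a piecewise linear function vanishing outside $I_j$. Choose $b_j>0$ with $b_jQ_j(F_j)\ge\int_0^1|F_j'|^2$.

Let $\mathcal H$ consist of the functions $f\in H^1[0,1]$ for which
$$\|f\|_{\mathcal H}^2=f(0)^2+\int_0^1|f'|^2+\sum_jb_jQ_j(f|_{V_j})<\infty.$$
This is a Hilbert space continuously embedded in $H^1[0,1]$, so it has a continuous reproducing kernel. It contains every $H^1$ function that is constant near zero. The kernel is therefore universal and strictly positive definite.

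The squared seminorm is the same expression without $f(0)^2$. Applying closure to each term gives $\kappa_m\le1+\varepsilon$. On the other hand, $\|\Psi_j\circ F_j\|^2\ge j^2\|F_j\|^2/2$, so $\kappa_{m+1}=\infty$.

For the second assertion, use forms with $\kappa_j(Q_j)\le2$ and $\kappa_{j+1}(Q_j)>j$ in the same construction. Every form on a finite set has finite closure constants, because it is equivalent to the Laplacian of the complete graph. Hence $\sup_j\kappa_m(Q_j)<\infty$ for each fixed $m$, while $\kappa_\infty=\infty$. ∎

### A.4 Proof of Theorem 3

If (ii), the second statement, holds, then by (3),
$$\|\Psi\circ F\|\le\|\Psi\circ F\|'\le\|F\|'\le\kappa\|F\|.$$

For the converse, first let $Q$ be a form on a finite set with $\kappa_\infty(Q)\le\kappa$. Consider the convex set of pairs of symmetric matrices
$$\mathcal C=\{(L-Q-A,\ \kappa^2Q-L-B)\},$$
where $L$ is a graph Laplacian and $A,B$ are positive semidefinite. It is closed. Indeed, along a convergent sequence the sum of the two components bounds $A$ and $B$, and the first component then bounds $L$.

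If $0\notin\mathcal C$, strict separation gives symmetric matrices $X,Y$ such that
$$\operatorname{tr}X(L-Q-A)+\operatorname{tr}Y(\kappa^2Q-L-B)<0$$
for all admissible $L,A,B$. Varying $A$ and $B$ shows that $X$ and $Y$ are positive semidefinite. Write them as the Gram matrices of $G$ and $F$, respectively. Taking $L$ to be a large multiple of a single edge shows that $G\preceq F$. Taking $L=A=B=0$ gives $Q(G)>\kappa^2Q(F)$, a contradiction. Thus some Laplacian satisfies $Q\le L\le\kappa^2Q$.

For general $\mathcal X$, choose such an $L_V$ for every $Q_V$. Take an ultrafilter on the finite subsets that contains $\{V:V\supseteq V_0\}$ for every finite $V_0$. Along it, define
$$\|f\|'^2=\lim_VL_V(f|_V)\qquad(f\in\mathcal F).$$
This is a Hilbertian seminorm with $\|f\|\le\|f\|'\le\kappa\|f\|$, and composition with a 1-Lipschitz function does not increase it. Adding $f(o)^2$ for a fixed point $o$ gives an RKHS norm on $\mathcal F$. Its kernel is a network kernel by (3). The final assertion follows from Theorem 1. ∎

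### A.5 Proofs of Theorem 4 and Corollary 2

Write $\kappa=\kappa_1(Q)$ and $\|F\|=Q(F)^{1/2}$. For a standard Gaussian vector $\omega$, we have $\mathbb E\|\omega\cdot F\|^2=\|F\|^2$ and $|F|=\sqrt{\pi/2}\,\mathbb E|\omega\cdot F|$. Therefore
$$\big\|\,|F|\,\big\|\le\sqrt{\pi/2}\,\kappa\|F\|. \tag{11}$$
This applies to all Hilbert-valued $F$, since $V$ is finite.

We use the little Grothendieck theorem [18, Section 5]: a bounded linear map $T$ from a real $L^\infty$ space to a Hilbert space satisfies
$$\sum_j\|Tg_j\|^2\le\frac\pi2\,\|T\|^2\,\Big\|\sum_jg_j^2\Big\|_\infty.$$
Let $P_sg(y)=\mathbb E\,g(y+\sqrt s\,\omega)$ denote the heat semigroup on $\mathbb R^d$.

**Lemma 3.** *For $F:V\to\mathbb R^d$ and every bounded measurable vector-valued $g$,*
$$\|(P_sg)\circ F\|\le C\kappa^3s^{-1/2}\sup|g|\ \|F\|.$$

*Proof.* By scaling, take $s=1$. Let $\gamma$ be the standard Gaussian density, and put $\phi(x)=\sqrt{\gamma(\cdot-F(x))}\in L^2(\mathbb R^d)$. The inner product of $\phi(x)$ and $\phi(y)$ is
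$$e^{-|F(x)-F(y)|^2/8}=\mathbb E\cos\big(\omega\cdot(F(x)-F(y))/2\big).$$
Hence
$$\|\phi\|^2=\mathbb E\big[\|\cos(\omega\cdot F/2)\|^2+\|\sin(\omega\cdot F/2)\|^2\big]\le\kappa^2\|F\|^2/2.$$

For scalar $0\le g\le1$, put $U=\sqrt g\,\phi$. We have $|U|\le1$ and $(P_1g)\circ F=|U|^2$. Also $\|U\|\le\|\phi\|$, because the squared seminorm of an $L^2$-valued function is the integral of the squared seminorms of its coordinates. Apply (11), followed by the 2-Lipschitz map $t\mapsto t^2$ on $[0,1]$. This gives $\|(P_1g)\circ F\|\le C\kappa^3\|F\|$.

Splitting into positive and negative parts handles every scalar $g$. The little Grothendieck theorem, applied to $T:g\mapsto(P_1g)\circ F$, gives the vector-valued statement. ∎

**Lemma 4.** *Suppose that the nonzero distances between the values of $F:V\to\mathbb R^d$ lie in $[a,a\Delta]$. If $G\preceq F$, then*
$$\|G\|\le C\kappa^3\sqrt d\,\log(Nd\Delta)\,\|F\|.$$

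*Proof.* Write $G=\Psi\circ F$ with $\Psi$ 1-Lipschitz. After translating $G$ and projecting onto a ball, we may assume that $|\Psi|\le a\Delta$. Put $s_j=4^{-j}(a\Delta)^2$. Lemma 3 bounds the seminorm of $(P_{s_0}\Psi)\circ F$ by $C\kappa^3\|F\|$. For the increments, we have
$$P_{s_{j+1}}\Psi-P_{s_j}\Psi=P_{s_{j+1}}\big(\Psi-P_{3s_{j+1}}\Psi\big),\qquad|\Psi-P_s\Psi|\le\sqrt{ds}.$$
By Lemma 3, each increment contributes at most $C\kappa^3\sqrt d\,\|F\|$.

Stop at the first $J$ with $\sqrt{ds_J}\le a/N$, so that $J\le C\log(Nd\Delta)$. The remainder is a combination of at most $N$ indicators $1_{\{F=z\}}$, with vector coefficients of norm at most $a/N$. Each indicator equals $(1-|F-z|/a)_+$, so (11) bounds its seminorm by $C\kappa^2\|F\|/a$. The remainder therefore contributes at most $C\kappa^2\|F\|$. ∎

It remains to remove the dependence on $\Delta$. For a scalar function $f$, list its distinct values as $t_1<t_2<\cdots$, and call the differences $t_{l+1}-t_l$ its *gaps*. For a nonnegative function $\theta$, define
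$$f^\theta(x)=\sum_{l:\,t_l<f(x)}\theta(t_{l+1}-t_l).$$
Apply this operation coordinatewise to vector-valued functions. Put $B=2N^2$, and for $i\in\mathbb Z$ let
$$\alpha_i(t)=t\,\mathbf 1[B^i\le t<B^{i+1}],\qquad\beta_i(t)=\min\{t,B^{i+2}\}\,\mathbf 1[t\ge B^{i-1}].$$

**Lemma 5.** *For every $f$,*
$$\|f\|^2\le18\kappa^2\sum_i\|f^{\alpha_i}\|^2\qquad\text{and}\qquad\sum_i\|f^{\beta_i}\|^2\le25\kappa^2\|f\|^2.$$

*Proof.* It suffices to treat scalar $f$. We have $\sum_i\beta_i(t)\le5t$. Every finite signed sum therefore satisfies $\sum_i\sigma_if^{\beta_i}\preceq5f$. Averaging over the signs proves the second inequality.

For the first, restrict $i$ to one parity, and put $u=\sum_if^{\alpha_i}$ and $u_\sigma=\sum_i\sigma_if^{\alpha_i}$. Given $x,y$, consider the largest such $i$ with $f^{\alpha_i}(x)\ne f^{\alpha_i}(y)$, if one exists. That difference has size at least $B^i$. All smaller indices of the same parity together contribute at most $NB^{i-1}\le B^i/2$. Hence $u\preceq3u_\sigma$ for every $\sigma$. Averaging over the signs gives $\|u\|^2\le9\kappa^2\sum_i\|f^{\alpha_i}\|^2$. Up to a constant, $f$ is the sum of its two parity parts, which proves the claim. ∎

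**Proof of Theorem 4.** Let $G\preceq F$ take values in $\mathbb R^m$. After isometries, both have at most $\min\{m,N\}$ coordinates.

Let $M$ be a standard Gaussian matrix with $d=\lceil C\log N\rceil$ rows, and put $\tilde F=2MF/\sqrt d$. With probability at least $3/4$, we have $F\preceq\tilde F$, by the Johnson–Lindenstrauss estimate. With probability at least $3/4$, we have $\|\tilde F\|\le4\|F\|$, by Markov's inequality. At the cost of a factor 4, we may thus assume that $F$ has $d\le\min\{m,N,C\log N\}$ coordinates.

Put $G_i=G^{\alpha_i}$ and $F_i=F^{\beta_i}$. We claim that $G_i\preceq2F_i$. Fix $x,y$ with $G_i(x)\ne G_i(y)$, and write $h=|F(x)-F(y)|$. Then $h\ge|G(x)-G(y)|\ge B^i$, and
$$|G_i(x)-G_i(y)|\le\min\{h,N^{3/2}B^{i+1}\}\le\min\{h,B^{i+2}\}.$$

If some coordinate of $F$ crosses a gap of size at least $B^{i+2}$ between $x$ and $y$, then $|F_i(x)-F_i(y)|\ge B^{i+2}$. Otherwise, passing to $F_i$ only deletes gaps smaller than $B^{i-1}$, and
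$$|F_i(x)-F_i(y)|\ge h-N^{3/2}B^{i-1}\ge h/2.$$
This proves the claim.

The nonzero distances of $F_i$ lie in $[B^{i-1},B^{i+3}]$. Lemmas 4 and 5 now give
$$\|G\|^2\le18\kappa^2\sum_i\|G_i\|^2\le C\kappa^8d\log^2N\sum_i\|F_i\|^2\le C\kappa^{10}d\log^2N\,\|F\|^2.$$
The Laplacian is supplied by Theorem 3. ∎

**Proof of Corollary 2.** Let $F(x)=x$, and let $G(x)=\sqrt2\,e_x\in\mathbb R^{2^d}$, where $e_x$ is the standard basis vector indexed by $x$. Then $G\preceq F$. Since $|f(x)-f(y)|\le2\|f\|$, each point indicator has squared seminorm at least $1/4$. Theorem 4 gives
$$2^{d-1}\le\|G\|^2\le C\kappa_1^{10}d^3\sum_{i=1}^d\|x_i\|^2.\qquad∎$$

### A.6 Proof of Theorem 5

Let $d=\lceil20\log_2N\rceil$, and equip $\{-1,1\}^d$ with the uniform measure. Its Dirichlet form is
$$\mathcal E(p)=\frac14\sum_{i=1}^d\mathbb E\,|p(x)-p(x^{\oplus i})|^2=\sum_{I\subseteq[d]}|I|\,|\hat p(I)|^2,$$
where $x^{\oplus i}$ is $x$ with coordinate $i$ flipped. Composition with a 1-Lipschitz map does not increase $\mathcal E$.

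Let $\mathcal P$ be the space of polynomials of degree at most $D=\lfloor\beta d\rfloor$, where $\beta\in(0,1/2)$ will depend only on $m$. Its dimension $M$ satisfies $D\le M\le2^{H(\beta)d}$, with $H$ the binary entropy. Draw $N$ independent uniform points to form $V$, and write $\|\cdot\|_V$ for the empirical $L^2$ norm.

**Two properties of the sample.** With probability tending to one, the following hold.

(a) Any two sampled points differ in at least $d/4$ coordinates.

(b) For all $p,p'\in\mathcal P^m$ with $\|p\|_2,\|p'\|_2\le1$, and all 1-Lipschitz $\Psi:\mathbb R^m\to\mathbb R^m$ with $\Psi(0)=0$,
$$\|\Psi\circ p-p'\|_V^2\le\|\Psi\circ p-p'\|_2^2+1/M.$$

Property (a) fails with probability at most $N^2e^{-d/8}$, which tends to zero.

For (b), Cauchy–Schwarz gives $|p|,|p'|\le\sqrt M$ pointwise. The functions $|\Psi\circ p-p'|^2$ thus take values in $[0,4M]$. Discretize the coefficients of $p,p'$, and discretize $\Psi$ on the ball of radius $\sqrt M$, to precision $c/M^2$. This gives a sup-norm net of these functions with radius $1/(3M)$ and log-cardinality at most $M^{C_m}$, for a constant $C_m$.

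By Hoeffding's inequality, the empirical mean of each net element deviates by more than $1/(3M)$ with probability at most $2e^{-N/(72M^4)}$. Choose $\beta$ so that $(C_m+5)H(\beta)\le1/21$. Then $N\ge M^{C_m+5}$ for large $N$, and a union bound proves (b).

Fix a sample with both properties. Put $T=\varepsilon^2D/2$, and define the form
$$Q(f)=\min_{p\in\mathcal P}\big\{\mathcal E(p)+T\|f-p\|_V^2\big\}.$$

**Closure in $m$ variables.** Let $p\in\mathcal P^m$ be optimal for $F:V\to\mathbb R^m$, and let $\Psi$ be 1-Lipschitz. If $p$ is constant, the competitor $\Psi\circ p$ shows that $Q(\Psi\circ F)\le Q(F)$.

Otherwise, translate and rescale so that $\mathbb Ep=0$, $\mathcal E(p)=1$ and $\Psi(0)=0$. Then $\|p\|_2\le1$ and $Q(F)\ge1$. Let $p'$ be the orthogonal projection of $\Psi\circ p$ onto $\mathcal P^m$. It satisfies
$$\|p'\|_2\le1,\qquad\mathcal E(p')\le1,\qquad\|\Psi\circ p-p'\|_2^2\le1/D.$$
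By (b), $\|\Psi\circ p-p'\|_V^2\le2/D$. Using $p'$ as the competitor gives
$$Q(\Psi\circ F)^{1/2}\le Q(F)^{1/2}+\sqrt{2T/D}\le(1+\varepsilon)\,Q(F)^{1/2}.$$

**Distance from the Laplacians.** Let $F(x)=x$, so that $Q(F)\le d$. By (a), distinct values of $F$ are at distance at least $\sqrt d$. Hence every map $G:V\to\{-\frac12,\frac12\}^d$ satisfies $G\preceq F$.

On the orthogonal complement of $\mathcal P|_V$, the form $Q$ equals $T\|\cdot\|_V^2$. Therefore $\operatorname{tr}Q\ge T(N-M)/N\ge T/2$. For uniformly random $G$,
$$\mathbb E\,Q(G)=\frac d4\operatorname{tr}Q\ge\frac{dT}8.$$
It follows that $\kappa_\infty^2\ge T/8\ge a_m\varepsilon^2\log N$. ∎
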